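# Correlated Multi-armed Bandits with a Low-Dimensional Latent Source: A Sharp Threshold for Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose $K$ arms have conditional mean rewards that are known Lipschitz functions of a latent random vector in $[0,1]^d$ with unknown distribution. Since $O(\varepsilon^{-d})$ latent states describe all arms to accuracy $\varepsilon$, one expects regret $T^{1-c}$, with $c>0$ depending only on $d$, however large $K$ is. We show that this is false. For every $d\ge4$ the minimax regret is $\Theta(\sqrt{KT})$, as for independent arms, for all $K$ up to $T^{1-o(1)}$.

We also determine which integrability assumption restores the benefit of correlation. If the latent density is bounded in $L^2$, the minimax regret with arbitrarily many arms is $\Theta(T^{(2d+1)/(2d+2)})$ in every dimension. If it is only bounded in $L^p$ with $p<2$, this regret is $T^{1-o(1)}$ whenever $d\ge 4p/(2-p)$. With one more latent coordinate, the lower bounds hold even for deterministic rewards.

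## 1 Introduction

**Correlated Bandits.** Gupta, Joshi and Yağan (2018) introduced a model in which arm $k$ pays $g_k(X)$. The functions $g_k$ are known, and $X$ is a hidden random variable drawn afresh in each round. They showed that only certain *competitive* arms need to be explored $\log T$ times. They left open how the regret scales with $K$, and proposed allowing random rewards with a known conditional law given $X$.

Without regularity, even a scalar $X$ can encode $K$ independent arms. We therefore ask: if the source has a fixed dimension and the rewards vary regularly with it, does the regret stop depending on the number of arms at a polynomial rate?

**Related Work.** For a fixed set of arms, the best coefficient of $\log T$ is described by Graves and Lai (1997) and Combes et al. (2017). Gupta et al. (2021) extend pseudo-rewards to other correlation structures. These results do not control the regret when $K$ grows with $T$. Lipschitz bandits (Kleinberg et al., 2008) assume regularity in the arm, which we do not.

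Discretizing $X$ gives a misspecified linear bandit. Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) show that with $n$ features, the approximation error can be amplified by $\sqrt n$. Their hard instances take nearly orthogonal features and use an arbitrary unknown error to cancel the inner products. We also start from nearly orthogonal features. Our model, however, is exactly specified, so every cancellation must come from known Lipschitz functions on the same cube. A related loss of $\sqrt n$ occurs for reduced bases in Banach spaces (DeVore et al., 2013).

With a square-integrable density, the model is a kernel bandit (Chatterji et al., 2019; Camilleri et al., 2021). Our algorithm adapts exponential weights for linear bandits (Bubeck et al., 2012). Cancelling estimator bias by a bonus is also a known device, used for kernel bandits by Zhang et al. (2026). Our construction uses a graph made of induced matchings in the sense of Ruzsa and Szemerédi (1978), namely the hypercube example recorded by Fox et al. (2017).

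**Main Contributions.** The table gives the minimax regret, maximized over $K$, when the latent density is bounded in $L^p$. The case $p=1$ allows every distribution.

| Regime | Regret |
|---|---|
| $p\ge2$, every $d$ | $\Theta(T^{(2d+1)/(2d+2)})$ |
| $p<2$, $d<2p/(2-p)$ | $O(T^{1-c})$ with $c=c(d,p)>0$ |
| $p<2$, $d\ge4p/(2-p)$ | $T^{1-o(1)}$ |

The last row is the main result. It rests on a construction of superpolynomially many Lipschitz functions, each of whose means can be raised by $\varepsilon$ without changing any other mean (Theorem 3). The first two rows use established techniques. Together, the rows show that an $L^p$ bound gives a polynomial rate in every dimension if and only if $p\ge2$. The dimensions between the last two rows remain open.

**Applications.** In advertising, $X$ may be a few attributes of a customer, with response curves measured in a control group. Our results show that exact knowledge of these curves can leave the problem as hard as testing every advertisement separately. Either an $L^2$ bound on the population density or observation of the attributes removes this obstacle.

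## 2 Problem Formulation

### 2.1 System Model and Regret Definition

Equip $[0,1]^d$ with the maximum norm. For each arm $k\in[K]$, the player knows the conditional law of its reward given $X=x$. Rewards lie in $[0,1]$, and their conditional mean $g_k(x)$ is $1$-Lipschitz. The arms are *deterministic* if the reward equals $g_k(X)$.

In round $t$, the player chooses an arm $k_t$, possibly at random. An independent $X_t\sim P$ is drawn, and the player sees only the reward $Y_t$. With $\mu_k=\int g_k\,dP$, the expected regret over a known horizon $T$ is
$$
\mathrm{Reg}(T)=T\max_k\mu_k-\mathbb E\sum_{t=1}^T\mu_{k_t}.
$$

For $1<p\le\infty$, let $\mathcal P_p$ be the set of distributions with a density satisfying $\|f\|_p\le2$. Let $\mathcal P_1$ contain all distributions on the cube. Each class is convex.

**Definition 1 (Minimax Regret).** Let
$$
R_{d,p}(K,T)=\sup_{\text{arms}}\ \inf_{\text{policy}}\ \sup_{P\in\mathcal P_p}\mathrm{Reg}(T).
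$$
Define $R^{\det}_{d,p}$ in the same way using deterministic arms only.

Both quantities are nondecreasing in $K$, since arms can be duplicated. Throughout, $c$ and $C$ denote positive constants depending only on $d$ and $p$.

### 2.2 What a Low-Dimensional Source Provides: Intuition and Examples

**Example 1 (The Source is Observed).** Suppose $X_t$ is revealed. The player can choose the best arm for the empirical distribution, losing at most twice its Wasserstein distance from $P$. For $d\ge3$ this distance has mean $O(t^{-1/d})$ (Fournier and Guillin, 2015). The regret is thus $O(T^{1-1/d})$ for every $K$ and $P$.

**Example 2 (The Source is Discretized).** Divide the cube into $n$ equal cells. Each arm is within $n^{-1/d}$ of a function that is constant on cells, so one arm can be predicted by a linear combination of others. The coefficients may have total size $\sqrt n$. The resulting error bound, $n^{1/2-1/d}$, tends to zero only for $d=1$.

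Example 2 only shows that one argument fails, since the player also knows the functions at every finer scale. The following structure defeats every policy.

**Definition 2 (Isolated Family).** The $1$-Lipschitz functions $h_1,\dots,h_K:[0,1]^d\to[-\frac14,\frac14]$ are *$\varepsilon$-isolated in $\mathcal P_p$* if there are densities $f_0,\dots,f_K\in\mathcal P_p$ with
$$
\int h_kf_\ell=\varepsilon\,\mathbf 1\{k=\ell\}\qquad(1\le k\le K,\ 0\le\ell\le K).
$$

For Bernoulli rewards with means $\frac12+h_k(X)$, only arm $\ell$ can distinguish $f_\ell$ from $f_0$.

## 3 P-EXP: The Projected Pseudo-Reward Algorithm

### 3.1 Pseudo-Reward with respect to a Sampling Distribution

Divide the cube into $n$ equal subcubes, where $n$ is a $d$th power. Let $\phi_k\in\mathbb R^n$ list the values of $g_k$ at their centers. For a distribution $\pi$ with full support on the arms, put
$$
\Sigma_\pi=\sum_k\pi(k)\phi_k\phi_k^\top,\qquad Q(k,\ell)=\phi_k^\top\Sigma_\pi^+\phi_\ell,\qquad \psi_k=g_k-\sum_\ell\pi(\ell)Q(k,\ell)g_\ell .
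$$
Here $+$ denotes the pseudoinverse. The function $\psi_k$ is the error of the least-squares prediction of arm $k$, and the player knows it. Let $p'\in[2,\infty]$ be conjugate to $\min\{p,2\}$, with $\|\cdot\|_\infty$ the supremum norm.

**Definition 3 (Projected Pseudo-Reward).** If an arm $\ell\sim\pi$ pays $Y$, the pseudo-reward of arm $k$ is
$$
s(k)=Q(k,\ell)Y+\beta(k),\qquad \beta(k)=2\|\psi_k\|_{p'}.
$$

The first term has mean $\mu_k-\int\psi_k\,dP$. Hölder's inequality therefore gives, for $P\in\mathcal P_p$,
$$
\mu_k\le\mathbb E\,s(k)\le\mu_k+2\beta(k). \tag{1}
$$

### 3.2 Exponential Weights on Pseudo-Rewards

**Algorithm 1 (P-EXP).** Set $\gamma=\min\{\frac12,\sqrt{n\log K/T}\}$ and $\eta=\gamma/(3n)$. Let $\nu$ be the design of Fact 1 in Appendix A. In round $t$:

1. Form the distribution $w_t(k)\propto\exp\big(\eta\sum_{\tau<t}s_\tau(k)\big)$.
2. Draw $k_t$ from $\pi_t=(1-\gamma)w_t+\gamma\nu$.
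3. Observe $Y_t$ and compute all pseudo-rewards $s_t(k)$ with respect to $\pi_t$.

## 4 Regret Analysis and Bounds

All proofs are in the appendices.

### 4.1 When Correlation Removes the Dependence on $K$

**Theorem 1 (Upper Bound on Expected Regret).** Suppose $\alpha=\frac1d-(\frac1p-\frac12)_+>0$ and $K\ge2$. For every $P\in\mathcal P_p$, P-EXP satisfies
$$
\mathrm{Reg}(T)\le11\sqrt{nT\log K}+8n^{-\alpha}T .
$$
Moreover,
$$
R_{d,p}(K,T)\le C\min\Big\{\sqrt{KT},\ \ T\Big(\frac{\log K}{T}\Big)^{\frac{\alpha}{1+2\alpha}},\ \ T^{\,1-\frac1{2+d+1/\alpha}}\Big\}.
$$

In particular, an arbitrary scalar source admits regret $O(T^{4/5})$ for any number of arms. For $p\ge2$ we have $\alpha=1/d$, and the bound is nearly exact.

**Theorem 2 (Lower Bound for Bounded Densities).** For all $d,p$ and $K,T\ge2$, both $R_{d,p}(K,T)$ and $R^{\det}_{d+1,p}(K,T)$ are at least
$$
c\min\Big\{\sqrt{KT},\ \ T^{\frac{d+1}{d+2}}\Big(1+\frac{\log K}{\log T}\Big)^{\frac1{d+2}},\ \ T^{\frac{2d+1}{2d+2}}\Big\}.
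$$

For $p\ge2$, these theorems determine $R_{d,p}(K,T)$ within a factor $O((\log T)^{1/(d+2)})$, and its supremum over $K$ within a constant factor.

### 4.2 When Correlated Arms are as Hard as Independent Arms

For $K\ge4$, write $\delta(K)=21/\sqrt{\log_2\log_2K}$, which tends to zero.

**Theorem 3 (Superpolynomially Many Isolated Functions).** Let $1\le p<2$ and $d\ge4p/(2-p)$. For every $K\ge4$ there are $K$ functions on $[0,1]^d$ that are $\varepsilon$-isolated in $\mathcal P_p$, with
$$
\varepsilon\ge cK^{-\delta(K)}.
$$

The proof assigns a quadratic form to each arm. The phases of these forms are nearly orthogonal, so their Gram matrix is close to the identity. The forms are supported on induced matchings, which lets us cancel the off-diagonal entries exactly with smaller functions on finer cells. The corrections shrink quickly enough to remain Lipschitz.

**Theorem 4 (Lower Bound without Square Integrability).** Under the assumptions of Theorem 3, for all $K\ge2$ and $T\ge4$, both $R_{d,p}(K,T)$ and $R^{\det}_{d+1,p}(K,T)$ are at least
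$$
c\min\big\{\sqrt{KT},\ T^{1-\delta(T)}\big\}.
$$
Hence both are $\Theta(\sqrt{KT})$ for $K\le T^{1-2\delta(T)}$, and their suprema over $K$ are $T^{1-o(1)}$.

For an arbitrary source in dimension four, observing $X_t$ thus gives regret $O(T^{3/4})$. With $X_t$ hidden, no bound $O(T^{1-c})$ holds for any $c>0$.

**Remark 1 (Every Suboptimal Arm is Competitive).** Take Bernoulli arms from Theorem 3 and the source $\frac13f_1+\frac23f_0$. Replacing $f_0$ by $f_\ell$, $\ell\ne1$, makes arm $\ell$ optimal and changes no other reward law. By the argument of Lai and Robbins (1985), every policy with subpolynomial regret has a $\log T$ coefficient of at least $(K-1)/(8\varepsilon)$. All gaps here equal $\varepsilon/3=K^{-o(1)}$.

**Remark 2 (Approximation by Other Arms).** Integration against $f_k$ shows that $h_k$ has uniform distance at least $\varepsilon$ from the span of the other functions. Yet one space of dimension $O(\varepsilon^{-d})=K^{o(1)}$ approximates them all within $\varepsilon/2$.

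**Remark 3 (More Smoothness).** In Lemma 2, replace the tent on a cell of side $\sigma$ by a smooth nonnegative bump of height proportional to $\sigma^\zeta$. This replaces $1/d$ by $\zeta/d$ in Appendix C. Theorem 3 therefore also holds with a Hölder ball of any order $\zeta\ge1$ in place of the Lipschitz ball, provided $d\ge4\zeta p/(2-p)$.

## 5 Concluding Remarks

A latent source of fixed dimension does not by itself reduce a bandit to polynomially many effective arms. A square-integrable density does, and no weaker $L^p$ bound suffices in all dimensions.

Three gaps remain:

- **Intermediate dimensions.** We do not settle $2p/(2-p)\le d<4p/(2-p)$, which for arbitrary sources means $d=2,3$. The number four comes from matchings with $|V|/4$ edges on a vertex set $V$. Any larger fixed proportion allows only boundedly many induced matchings (Fox et al., 2017), so a better graph alone will not close this gap.
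- **Deterministic rewards.** Their lower bounds use one extra coordinate.
- **The size of the $o(1)$.** Theorem 4 is asymptotic, and $\delta(T)$ decays very slowly. The general upper bound from Facts 3 and 4 is $O(T/(\log T)^{1/d})$.

## Appendix A. Standard Results from Previous Works

Facts 2 and 5 can be found in Lattimore and Szepesvári (2020).

**Fact 1 (Kiefer and Wolfowitz, 1960).** For any $\phi_1,\dots,\phi_K\in\mathbb R^n$ there is a distribution $\nu$ such that the range of $\Sigma_\nu$ is their span and $\phi_k^\top\Sigma_\nu^+\phi_k\le n$ for all $k$.

**Fact 2 (Exponential Weights).** If $\eta s_t(k)\le1$ for all $t,k$, the weights in Algorithm 1 satisfy, for every $k$,
$$
\sum_t\big(s_t(k)-\langle w_t,s_t\rangle\big)\le\frac{\log K}{\eta}+\eta\sum_t\langle w_t,s_t^2\rangle .
$$

**Fact 3 (Kolmogorov and Tikhomirov, 1959).** For $\varepsilon\le1$, a set of $1$-Lipschitz functions $[0,1]^d\to[0,1]$ with pairwise uniform distances exceeding $\varepsilon$ has at most $\exp(C\varepsilon^{-d})$ members.

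**Fact 4 (Audibert and Bubeck, 2009).** There is a policy with regret $O(\sqrt{KT})$ on every $K$-armed bandit with rewards in $[0,1]$.

**Fact 5 (Change of Measure).** Run one policy under reward laws $(P_k)$ and $(P'_k)$, and let $n_k$ count the pulls of arm $k$. Every statistic $N\in[0,T]$ of the history satisfies
$$
\mathbb E'N\le\mathbb EN+T\sqrt{\tfrac12\textstyle\sum_k\mathbb E[n_k]\,\mathrm{KL}(P_k\|P'_k)} .
$$

**Fact 6 (Tents).** Take cubes $B$ with disjoint interiors and numbers $|v_B|\le1$. The function equal to $v_B\operatorname{dist}(x,\partial B)$ on each $B$, and zero elsewhere, is $1$-Lipschitz. On a cube of side $\sigma$, the average of $\operatorname{dist}(x,\partial B)$ is $\sigma/(2d+2)$.

The first claim follows by splitting a segment at the cube boundaries, where the function vanishes. The average equals $\int_0^{\sigma/2}(1-2u/\sigma)^d\,du$.

## Appendix B. Proof of the Upper Bound (Theorem 1)

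**Lemma 1.** In the notation of Section 3.1,
$$
\sum_{k,\ell}\pi(k)\pi(\ell)Q(k,\ell)^2\le n,\qquad \beta(k)\le1+\sqrt{Q(k,k)},\qquad \sum_k\pi(k)\beta(k)^2\le4n^{-2\alpha}.
$$

*Proof.* The definition of $Q$ gives $\sum_\ell\pi(\ell)Q(k,\ell)^2=Q(k,k)$ and $\sum_k\pi(k)Q(k,k)\le n$. This proves the first claim.

The operator $(\Pi v)(k)=\sum_\ell\pi(\ell)Q(k,\ell)v(\ell)$ is the orthogonal projection in $L^2(\pi)$ onto the linear functions of $\phi_k$. Let $\bar g_k$ equal the center value of $g_k$ on each cell. Then $e_k=g_k-\bar g_k$ satisfies $\|e_k\|_\infty\le h:=n^{-1/d}/2$.

For each $x$, the projection fixes the vector $(\bar g_k(x))_k$. Thus $\psi_k=e_k-u_k$, where $u_k=\sum_\ell\pi(\ell)Q(k,\ell)e_\ell$. Contraction in $L^2(\pi)$ and Cauchy–Schwarz give, respectively,
$$
\sum_k\pi(k)\|u_k\|_2^2\le h^2,\qquad \|u_k\|_\infty\le h\sqrt{Q(k,k)}.
$$
The second claim follows because $2h\le1$.

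Next, $\|u_k\|_{p'}\le\|u_k\|_2^{2/p'}\|u_k\|_\infty^{1-2/p'}$. Hölder's inequality over $k$ yields $\sum_k\pi(k)\|u_k\|_{p'}^2\le h^2n^{1-2/p'}$. Hence
$$
\Big(\sum_k\pi(k)\|\psi_k\|_{p'}^2\Big)^{1/2}\le2hn^{1/2-1/p'}=n^{-\alpha}.\qquad\blacksquare
$$

**Proof of Theorem 1.** If $n\log K/T>1/4$, the first bound exceeds $T$. Otherwise $\gamma=\sqrt{n\log K/T}$.

Since $\Sigma_{\pi_t}\succeq\gamma\Sigma_\nu$ and the two matrices have the same range, Fact 1 gives $|Q(k,\ell)|\le n/\gamma$. Lemma 1 then gives $|s_t(k)|\le3n/\gamma$, so Fact 2 applies.

Let $\mathbb E_t$ denote expectation given the past. From $w_t\le2\pi_t$, inequality (1) and Lemma 1,
$$
\mathbb E_t\langle w_t,s_t\rangle\le\langle w_t,\mu\rangle+8n^{-\alpha},\qquad
\mathbb E_t\langle w_t,s_t^2\rangle\le4(n+4n^{-2\alpha})\le20n .
$$
Also $\mathbb E_ts_t(k)\ge\mu_k$ and $\langle\pi_t,\mu\rangle\ge\langle w_t,\mu\rangle-\gamma$. Applying Fact 2 to an optimal arm gives
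$$
\mathrm{Reg}(T)\le\gamma T+\frac{3n\log K}{\gamma}+\frac{20}{3}\gamma T+8n^{-\alpha}T,
$$
which proves the first bound.

In the minimum, the first term is Fact 4. The second is trivial if $\log K\ge T$. Otherwise it follows by taking $n$ to be the smallest $d$th power at least $(T/\log K)^{1/(1+2\alpha)}$.

For the third term, set $\varepsilon=T^{-1/(2+d+1/\alpha)}$ and keep a maximal $\varepsilon$-separated subfamily of the $g_k$. This loses at most $\varepsilon T$. By Fact 3 and the second term, the remaining regret is at most $CT(\varepsilon^{-d}/T)^{\alpha/(1+2\alpha)}=C\varepsilon T$. $\blacksquare$

## Appendix C. Construction of Isolated Families (Theorem 3)

Put $\theta=1-1/p$. The hypothesis $d\ge4p/(2-p)$ is equivalent to the first inequality below, which implies the second:
$$
\frac4d+2\theta\le1,\qquad \frac1d+\theta\le\frac12. \tag{2}
$$

**Definition 4 (Representation).** An *$(N,\rho,a)$-representation* of a complex $K\times K$ matrix $A$ consists of a set $Z$ of size $N$, subsets $Z_\ell\subseteq Z$ of size at least $N/\rho$, and numbers $|u(k,z)|\le a$, such that
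$$
A(k,\ell)=\frac1{|Z_\ell|}\sum_{z\in Z_\ell}u(k,z).
$$
Its *cost* is $aN^{1/d}\rho^\theta$.

We use two properties.

- **(P1)** Cartesian products of the sets represent entrywise products of matrices. All three parameters multiply, and so do the costs.
- **(P2)** A matrix with entries bounded in modulus by $a$ has a $(K,K,a)$-representation, with $Z_\ell=\{\ell\}$. By (2), its cost is at most $a\sqrt K$.

**Lemma 2.** Suppose the $K\times K$ identity is a sum of $J$ matrices, each with a representation of cost at most $\Gamma$. Then there are $K$ functions that are $\varepsilon$-isolated in $\mathcal P_p$, where
$$
\varepsilon^{-1}=(2d+2)(4J)^{d+2}\,\Gamma .
$$

*Proof.* Index the data of the $j$th representation by $j$. Place $J$ cubes of side $1/(2J)$ along the diagonal of $[0,\frac12]^d$. Divide the $j$th cube into $\lceil N_j^{1/d}\rceil^d$ equal cells. Their side satisfies $\sigma_j\ge1/(4JN_j^{1/d})$. Assign a distinct cell $B_{j,z}$ to each $z\in Z_j$.

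Put $\kappa_j=(4J)^{-d-1}\rho_j^{-\theta}$. Define
$$
h_k(x)=\frac{(2d+2)\,\varepsilon\operatorname{Re}u_j(k,z)}{\kappa_j\sigma_j}\operatorname{dist}(x,\partial B_{j,z})\qquad(x\in B_{j,z}),
$$
and let $h_k=0$ elsewhere. The coefficient has modulus at most
$$
(2d+2)\,\varepsilon\,(4J)^{d+2}a_jN_j^{1/d}\rho_j^\theta\le1 .
$$
By Fact 6, $h_k$ is $1$-Lipschitz. Also $|h_k|\le1/4$, since $\sigma_j\le1/2$.

Let $f_0$ be uniform on $\{x_1>\frac12\}$, where all $h_k$ vanish. Let $U_{j,\ell}$ be the uniform density on $\bigcup_{z\in Z_{j,\ell}}B_{j,z}$, and set
$$
f_\ell=\Big(1-\sum_j\kappa_j\Big)f_0+\sum_j\kappa_jU_{j,\ell}.
$$
This is a density because $\sum_j\kappa_j\le1/4$. The support of $U_{j,\ell}$ has volume at least $(4J)^{-d}/\rho_j$, so $\|U_{j,\ell}\|_p\le(4J)^d\rho_j^\theta$. Therefore $\|f_0\|_p=2^\theta\le\sqrt2$ and $\|f_\ell\|_p\le\sqrt2+\frac14<2$.

Finally, Fact 6 gives $\kappa_j\int h_kU_{j,\ell}=\varepsilon\operatorname{Re}A_j(k,\ell)$. Summing over $j$ yields $\int h_kf_\ell=\varepsilon\mathbf 1\{k=\ell\}$. $\blacksquare$

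It remains to decompose the identity at cost $K^{o(1)}$. Let $\omega\ge2$ be a power of two, and put
$$
r=\omega^2,\qquad m=2^{r-2},\qquad b=m/\omega .
$$
Then $b$ is an integer with $1\le b\le m/2$. Fix a prime $q>m$, and let $\chi(z)=e^{2\pi\mathrm iz/q}$ for $z\in\mathbb F_q$.

**The graph.** Let $V=\{0,1\}^r$ be the hypercube, so $|V|=4m$. For $i\in[r]$, let
$$
V_i=\Big\{v\in V:\ \sum_{j\ne i}v_j\text{ is even}\Big\}.
$$
This set has $2m$ vertices. Flipping coordinate $i$ preserves it, and flipping any other coordinate leaves it. The hypercube edges inside $V_i$ therefore form a perfect matching $E_i$ of $V_i$, with $m$ edges, all in direction $i$. In particular, no edge of another matching has both endpoints in $V_i$.

**The arms.** Let $\mathcal C\subseteq\mathbb F_q^m$ be the Reed–Solomon code of polynomials of degree less than $b$, evaluated at $m$ distinct points. It has $q^b$ words, and distinct words differ in more than $m-b$ positions.

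An arm is a tuple $k=(k_1,\dots,k_r)\in\mathcal C^r$, where $k_i$ labels the edges of $E_i$ in a fixed order. There are $q^{br}=q^{m\omega}$ arms. For $0\le j\le r$ and $x\in\mathbb F_q^V$, define
$$
F_{k,j}(x)=\sum_{i\le j}\ \sum_{vv'\in E_i}k_i(vv')\,x_vx_{v'} .
$$
With $x$ uniform and $1\le i\le j$, define the matrices
$$
S_j(k,\ell)=\mathbb E_x\,\chi\big(F_{k,j}(x)-F_{\ell,j}(x)\big),\qquad
D_{j,i}(k,\ell)=S_j(k,\ell)\,\mathbf 1\{k_i\ne\ell_i\}.
$$

**Lemma 3.** Each $S_j$ has a representation with $a=1$ and cost at most $q^{m+1}$. Each $D_{j,i}$ has one with $a=q^{-(m-b)}$ and cost at most $q^{2b}$.

*Proof.* For $S_j$, take $Z=\mathbb F_q^V\times\mathbb F_q$, let $Z_\ell$ be the graph of $F_{\ell,j}$, and put $u(k,(x,z))=\chi(F_{k,j}(x)-z)$. This is a $(q^{4m+1},q,1)$-representation. By (2), its cost is at most $q^{m+1}$.

For $D_{j,i}$, write $x=(\xi,y)$, where $y$ contains the $2m$ coordinates in $V_i$ and $\xi$ the other $2m$. Every edge outside $E_i$ has at most one endpoint in $V_i$. Hence
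$$
F_{\ell,j}(\xi,y)=\sum_{vv'\in E_i}\ell_i(vv')\,y_vy_{v'}+\lambda_{\ell,\xi}(y) \tag{3}
$$
for an affine function $\lambda_{\ell,\xi}$.

Let $Z$ consist of all triples $(\xi,z,\lambda)$, where $z\in\mathcal C$ and $\lambda$ is an affine function of $y$. Then $|Z|=q^{4m+b+1}$. Let $Z_\ell$ consist of the $q^{2m}$ triples $(\xi,\ell_i,\lambda_{\ell,\xi})$, so that $\rho=q^{2m+b+1}$. Put
$$
u\big(k,(\xi,z,\lambda)\big)=\mathbf 1\{k_i\ne z\}\ \mathbb E_y\,\chi\Big(\sum_{vv'\in E_i}(k_i-z)(vv')\,y_vy_{v'}+\lambda_{k,\xi}(y)-\lambda(y)\Big).
$$
By (3), its average over $Z_\ell$ is $D_{j,i}(k,\ell)$.

Since $E_i$ is a perfect matching of $V_i$, the expectation over $y$ is a constant phase times one factor for each edge. Each factor has the form
$$
\mathbb E_{y_v,y_{v'}}\,\chi(c_0y_vy_{v'}+c_1y_v+c_2y_{v'})
=\mathbb E_{y_v}\big[\chi(c_1y_v)\,\mathbf 1\{c_0y_v+c_2=0\}\big].
$$
Its modulus is at most $1$, and equals $1/q$ when $c_0\ne0$. If $k_i\ne z$, more than $m-b$ edges have $c_0\ne0$. Thus $|u|\le q^{-(m-b)}$.

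By (2), the base-$q$ logarithm of the cost is at most
$$
-(m-b)+m\Big(\frac4d+2\theta\Big)+(b+1)\Big(\frac1d+\theta\Big)\le b+\frac{b+1}2\le2b.\qquad\blacksquare
$$

**Lemma 4.** The identity matrix on the $q^{m\omega}$ arms is a sum of $4m$ matrices, each with a representation of cost at most $q^{4m}$.

*Proof.* All matrix products in this proof are entrywise. Let $I_j(k,\ell)=\mathbf 1\{k_i=\ell_i\text{ for all }i\le j\}$. Then $I_r$ is the identity, and $I_0=S_0$ is the all-ones matrix.

Splitting according to the first block in which $k$ and $\ell$ differ gives
$$
1=I_j(k,\ell)+\sum_{i=1}^j\mathbf 1\{k_i\ne\ell_i\}\,I_{i-1}(k,\ell).
$$
Multiply by $S_j$ and use $S_jI_j=I_j$. This yields
$$
I_j=S_j-\sum_{i=1}^jD_{j,i}\,I_{i-1}.
$$
Expanding recursively, with $i_0=r+1$, we obtain
$$
I_r=\sum_{s=0}^r\ \sum_{i_0>i_1>\dots>i_s\ge1}(-1)^s\,S_{i_s-1}\prod_{e=1}^sD_{i_{e-1}-1,\,i_e}.
$$
There is one term for each subset of $[r]$, so there are $2^r=4m$ terms.

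If $s\le\omega$, property (P1) and Lemma 3 bound the cost of the term by
$$
q^{m+1+2b\omega}=q^{3m+1}\le q^{4m}.
$$
If $s>\omega$, its entries have modulus at most $q^{-s(m-b)}\le q^{-m\omega/2}$. Property (P2) then gives cost at most $1$. $\blacksquare$

**Proof of Theorem 3.** Subfamilies of isolated families are isolated. After decreasing $c$, we may therefore assume $K\ge8^8$. Choose the largest power of two $\omega\ge2$ with $(2m)^{m\omega}\le K$, where $m=2^{\omega^2-2}$.

By Bertrand's postulate there is a prime $q$ between $K^{1/(m\omega)}$ and $2K^{1/(m\omega)}$. Then $q>m$ and $q^{m\omega}\ge K$. Lemmas 2 and 4 give at least $K$ isolated functions with
$$
\varepsilon^{-1}=(2d+2)(16m)^{d+2}q^{4m}\le C\,2^{5m}K^{4/\omega}\le CK^{9/\omega},
$$
where the last step uses $2^m\le K^{1/\omega}$.

The value $2\omega$ fails the defining inequality, so $\log_2K<2\omega^3\,2^{4\omega^2}\le2^{5\omega^2}$. Hence $9/\omega\le\delta(K)$. $\blacksquare$

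## Appendix D. Lower Bound Proofs (Theorems 2 and 4)

The first half of the next lemma is the usual argument for products of bandits (Audibert et al., 2014).

**Lemma 5.** Let $M\ge1$ and $L\ge2$ be integers. Suppose there are $1$-Lipschitz functions $h_k:[0,1]^d\to[-\frac14,\frac14]$, indexed by $k\in[L]^M$, and densities $f_\ell\in\mathcal P_p$, indexed by $\ell\in\{0,\dots,L\}^M$, such that
$$
\int h_kf_\ell=\frac{\varepsilon}{M}\,\#\{i:k_i=\ell_i\}.
$$
Put $\Delta=\min\{\varepsilon,\frac M8\sqrt{L/T}\}$. Then
$$
R_{d,p}(L^M,T)\ge\frac{\Delta T}{4},\qquad R^{\det}_{d+1,p}(L^M,T)\ge\frac{\Delta T}{48}.
$$

*Proof.* Mixing each $f_\ell$ with $f_{(0,\dots,0)}$, we may replace $\varepsilon$ by $\Delta$. Give arm $k$ a Bernoulli reward with conditional mean $\frac12+h_k(x)$. Under $f_\ell$, its reward is Bernoulli with mean $\frac12+\int h_kf_\ell\in[\frac12,\frac34]$. On this interval, $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le6(u-v)^2$.

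Fix $i$ and all coordinates of $\ell$ except $\ell_i$. Write $\mathbb E_a$ for expectation when $\ell_i=a$. Let $N_{i,a}$ count the rounds in which the chosen arm has $i$th coordinate $a$. Fact 5 gives
$$
\mathbb E_aN_{i,a}\le\mathbb E_0N_{i,a}+\frac{T\Delta}{M}\sqrt{3\,\mathbb E_0N_{i,a}} .
$$
Since $\sum_{a=1}^LN_{i,a}=T$, Jensen's inequality yields
$$
\frac1L\sum_{a=1}^L\mathbb E_aN_{i,a}\le\frac TL+\frac{T\Delta}{M}\sqrt{\frac{3T}{L}}\le\frac{3T}4 .
$$
For $\ell\in[L]^M$, the regret is $\frac\Delta M\sum_i(T-\mathbb EN_{i,\ell_i})$. Its average over $\ell$ is therefore at least $\Delta T/4$.

For deterministic rewards, consider the densities $\varphi_v(y)=1+v(2y-1)$ on $[0,1]$, with distribution functions $\Phi_v(y)=y-vy(1-y)$. Add an independent uniform coordinate $z$ to the source, which preserves its $L^p$ norm. Define
$$
G_k(x,z)=\tfrac12\,\Phi^{-1}_{h_k(x)}(z).
$$
For $|v|\le\frac14$, the derivatives of $\Phi_v^{-1}(z)$ in $z$ and $v$ have modulus at most $\frac43$ and $\frac13$. Thus $G_k$ is $1$-Lipschitz.

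Because $\varphi_v$ is affine in $v$, the variable $2G_k$ has density $\varphi_v$ with $v=\int h_kf_\ell$. It can be simulated from the Bernoulli reward by drawing from $\varphi_{1/2}$ after a one and from $\varphi_{-1/2}$ after a zero. Every policy for the deterministic arms therefore defines a policy for the Bernoulli arms with the same distribution of pulls. Since $\mathbb EG_k=\frac14+\frac v{12}$, the gaps are divided by $12$. $\blacksquare$

**Proof of Theorem 4.** Apply Theorem 3 with $T$ functions, and keep $L=\min\{K,T\}$ of them. Lemma 5 with $M=1$ gives the lower bound $c\min\{T^{1-\delta(T)},\sqrt{LT}\}$, which equals the stated one. The matching upper bound is Fact 4. $\blacksquare$

**Proof of Theorem 2.** Fix $M\ge1$ and $L\ge2$. Let $L'$ be the power of two in $(L,2L]$. Take mutually orthogonal vectors $H_1,\dots,H_L\in\{\pm1\}^{L'}$ with zero sum, for example nonconstant rows of a Sylvester–Hadamard matrix. Put $H_0=0$.

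Divide the cube into cells of side $\sigma=1/\lceil(2ML)^{1/d}\rceil\le\frac12$. Choose distinct cells $B_{i,z}$ for $(i,z)\in[M]\times[L']$. On $B_{i,z}$, set
$$
h_k(x)=H_{k_i}(z)\operatorname{dist}(x,\partial B_{i,z}),\qquad f_\ell(x)=1+H_{\ell_i}(z).
$$
Elsewhere set $h_k=0$ and $f_\ell=1$. Each $f_\ell$ is a density bounded by $2$. By Fact 6 and orthogonality, Lemma 5 applies with
$$
\varepsilon=\frac{ML'\sigma^{d+1}}{2d+2}\ge c(ML)^{-1/d}.
$$
Whenever $L^M\le K$, both minimax regrets are thus at least
$$
c\min\big\{(ML)^{-1/d}T,\ M\sqrt{LT}\big\}. \tag{4}
$$

If $K\le2T^{d/(d+2)}$, take $M=1$ and $L=K$. Then (4) is at least $c\sqrt{KT}$. Otherwise take
$$
M=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\log K}{\log 2T},\,T^{\frac d{2d+2}}\Big\}\Big\rfloor\Big\},\qquad
n=(T/M)^{\frac d{d+2}},\qquad L=\lfloor2n/M\rfloor .
$$
Here $n\ge M$, so $L\ge2$ and $n\le ML\le2n$. If $M=1$, then $L<K$. If $M>1$, then $L^M\le(2T)^M\le K$. Both terms in (4) are at least $cT^{(d+1)/(d+2)}M^{1/(d+2)}$, and substituting $M$ proves the theorem. $\blacksquare$
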